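# Pareto Front Identification for Probabilistic Threshold Measures: The Optimal Rate at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine how many noisy evaluations are needed to identify the Pareto front (PF) of $M$ probabilistic threshold measures $\mathbb P(f^{(m)}(x,w)\ge\theta_m)$. Among the risk measures listed by Inatsu et al. (2023), this is the only one for which their bounding box method has no termination guarantee, because the box of a single design may never shrink. We show that the PF can nevertheless be certified at almost every threshold, without a margin assumption. For the Gaussian kernel, accuracy $\epsilon$ is reached after $\tilde O(\epsilon^{-2\chi})$ evaluations, where
$$\chi=\min\{M,\ d+1,\ 1/\alpha\}.$$
Here, $d$ is the design dimension, and $\alpha$ describes the distribution of $w$: $\alpha=1$ for a bounded density and $\alpha=0$ for an arbitrary distribution. We prove that no algorithm improves this exponent, using a single instance that is hard on an open set of thresholds. Under a Gaussian process prior, the upper bound holds at every threshold.

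## 1. Introduction

In this study, we consider multi-objective Bayesian optimization in which each objective is the probability of meeting a specification. Given black-box functions $f^{(m)}(x,w)$ of a design variable $x$ and a random environmental variable $w$, the goal is to identify the PF of
$$F^{(m)}_\theta(x)=\mathbb P\big(f^{(m)}(x,w)\ge\theta_m\big),\qquad m=1,\dots,M.$$

Inatsu et al. (2023) treat general risk measures by converting a confidence band for $f$ into a bounding box for the objectives. Their termination theorem requires a function $q$ such that a band of width $a$ gives a box of width at most $q(a)$. They tabulate $q$ for eleven kinds of risk measure and leave the entry for the probabilistic threshold empty, since no such function exists.

Discarding a null set of thresholds does not repair this. If $w$ has an atom at $w_0$, the obstruction occurs at every design with $f^{(m)}(x,w_0)=\theta_m$, and such designs typically exist for a whole interval of thresholds.

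However, the output of the method is a PF, and a design that cannot be resolved may have a substitute that can. We therefore ask:

> *Can the PF be certified even though individual boxes do not shrink, and what then belongs in the empty entry?*

The answer is $a^{1/\chi}$, up to a logarithmic factor, at almost every threshold. Table 1 compares the resulting guarantee with existing ones. This study makes three contributions:

- We replace $q$ by a modulus that measures how far the PF moves when the threshold moves. After one change to the selection rule, this modulus controls termination.
- We prove that, at almost every threshold, the modulus is $O(a^{1/M})$ for all continuous functions and $\tilde O(a^{1/\chi})$ for the Gaussian kernel.
- We prove a matching lower bound for all algorithms. Thus, the cost is of order $\epsilon^{-2}$ for bounded densities and any number of objectives, but $\epsilon^{-2\min\{M,d+1\}}$ for general distributions.

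**Table 1.** Guarantees for probabilistic threshold measures with the Gaussian kernel. Logarithms and arbitrarily small losses in exponents are omitted.

| | Proposed | Inatsu et al. (2023) | Iwazaki et al. (2021) | Inatsu et al. (2021) |
|---|---|---|---|---|
| Task | PF | PF | Single objective | Level set |
| Model of $f$ | RKHS (a.e. $\theta$) or GP (every $\theta$) | RKHS | GP | GP |
| Evaluations | $\epsilon^{-2\chi}$ | No bound | $\lvert\mathcal X\rvert^2\epsilon^{-5}$ | $\lvert\mathcal X\times\Omega\rvert^2\epsilon^{-4}$ |
| Matching lower bound | Yes (RKHS) | No | No | No |

**Related Work.** Iwazaki et al. (2021) maximize one threshold probability under a Gaussian process (GP) prior. On a finite design set they use a margin of order $\epsilon^2/|\mathcal X|$ around the threshold, and they treat continuous sets by discretization. Table 1 shows the horizon at which their bound gives average regret $2\epsilon$. Inatsu et al. (2021) use a similar margin for distributionally robust level-set estimation. Both analyses need every design to have little mass near the threshold, which we do not require. The later analysis of general robustness measures by Inatsu (2025) also works through functions $q$.

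Several of our tools come from other areas. Excluding a small set of perturbed inputs is the viewpoint of smoothed analysis (Spielman and Teng, 2004), and our bound on the excluded set is a Sard-type estimate in the spirit of Yomdin (1983). Its proof uses sampled arrangements (Clarkson, 1987; Haussler and Welzl, 1987). It also uses the idea of following a semialgebraic curve of worst points (Kurdyka, 1998), which Daniilidis and Drusvyatskiy (2017) applied to moving sets. Those results on moving sets require definability, which our objectives lack in general. The lower bound uses the digit interleaving behind Lebesgue's space-filling curve (see Sagan, 1994).

## 2. Preliminary

**Problem Setup.** Let $\mathcal X=[-1,1]^d$ and $\Omega=[-1,1]^p$, and let $w$ have a known distribution $P$ on $\Omega$. We work in the simulator setting. An evaluation chooses $(x,w)$ and returns all $f^{(m)}(x,w)$, $m\in[M]$, with independent $N(0,\varsigma^2)$ noises, where $\varsigma>0$.

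Write $F_\theta=(F_\theta^{(1)},\dots,F_\theta^{(M)})$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. By Fatou's lemma, $F^{(m)}_\theta(x)$ is upper semicontinuous in $(f,\theta,x)$ for continuous $f$ with the supremum norm.

For $Y\subset\mathbb R^M$, let ${\rm Dom}(Y)=\{y: y\le y'\text{ for some }y'\in Y\}$ and ${\rm Par}(Y)=\partial\,{\rm Dom}(Y)$. The target is $Z^*={\rm Par}(F_\theta(\mathcal X))$. Following Inatsu et al. (2023), we evaluate a nonempty set $\Pi\subset\mathcal X$ by the *inference discrepancy* $I(\Pi)=\max\{I^{(i)},I^{(ii)}\}$, where
$$I^{(i)}=\sup_{y\in Z^*}{\rm dist}\big(y,{\rm Par}(F_\theta(\Pi))\big),\qquad I^{(ii)}=\sup_{x\in\Pi}{\rm dist}(F_\theta(x),Z^*),$$
and distances are in the maximum norm.

The function $\phi_{\theta,\Pi}(y)=\inf_{x'\in\Pi}\max_m\{y_m-F_\theta^{(m)}(x')\}$ is monotone and 1-Lipschitz, commutes with adding scalars, and vanishes exactly on ${\rm Par}(F_\theta(\Pi))$. It is therefore the signed distance to that set, and
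$$I^{(i)}=\sup_{x\in\mathcal X}\inf_{x'\in\Pi}\max_m\{F_\theta^{(m)}(x)-F_\theta^{(m)}(x')\},\qquad
I^{(ii)}=\sup_{x\in\Pi}\sup_{x'\in\mathcal X}\min_m\{F_\theta^{(m)}(x')-F_\theta^{(m)}(x)\}.\tag{2.1}$$

**Regularity Assumption.** Let $k$ be a continuous kernel on $\mathcal X\times\Omega$ with $k(z,z)\le1$, where $z=(x,w)$. Unless stated otherwise, each $f^{(m)}$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. The Gaussian kernel is $k(z,z')=\exp(-\|z-z'\|^2/\ell^2)$.

We call $P$ *$\alpha$-regular*, with constant $L$, in the following cases:

- $\alpha=0$, and $P$ is arbitrary.
- $\alpha=1$, and $P$ has a density bounded by $L$.
- $0<\alpha<1$, $p=1$, and $P(J)\le L|J|^\alpha$ for every interval $J$.

We put $\chi=\min\{M,d+1,1/\alpha\}$, with $1/0=\infty$. The notation $\tilde O$ hides a fixed power of a logarithm.

**Gaussian Process Model.** Each $f^{(m)}$ is modeled by $\mathcal{GP}(0,k)$. After $t$ evaluations, the posterior mean is $\mu_t^{(m)}$, and the posterior variance $\sigma_t^2$ is common to all $m$. Let $\kappa_t$ be the maximum information gain. By Srinivas et al. (2010),
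$$\sum_{t=1}^T\sigma_{t-1}^2(x_t,w_t)\le\frac{2\kappa_T}{\log(1+\varsigma^{-2})},\tag{2.2}$$
and $\kappa_T=O(\log^{d+p+1}T)$ for the Gaussian kernel.

## 3. Proposed Method

The boxes, the estimated set and the stopping condition are those of Inatsu et al. (2023). Only the selection rule is changed.

### 3.1. Credible Interval and Bounding Box

Let $l_t^{(m)}=\mu_t^{(m)}-\beta_{t+1}^{1/2}\sigma_t$ and $u_t^{(m)}=\mu_t^{(m)}+\beta_{t+1}^{1/2}\sigma_t$, where
$$\beta_t^{1/2}=B+\sqrt{2\{\kappa_t+\log(M/\delta)\}}.$$
The bounding box of $x$ has corners ${\bf LCB}_t(x)$ and ${\bf UCB}_t(x)$. Their $m$-th coordinates are $P(l_t^{(m)}(x,w)\ge\theta_m)$ and $P(u_t^{(m)}(x,w)\ge\theta_m)$, respectively.

### 3.2. Pareto Front Estimation

The estimate $\hat\Pi_t$ consists of the designs $x$ for which no $x'$ has ${\bf LCB}_t(x')$ strictly larger than ${\bf LCB}_t(x)$ in every coordinate.

### 3.3. Acquisition Function

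The maximin acquisition function and its maximum are
$$a_t(x)={\rm dist}\big({\bf UCB}_t(x),{\rm Dom}({\bf LCB}_t(\mathcal X))\big),\qquad \bar a_t=\max_{x\in\mathcal X}a_t(x).$$
The original rule evaluates a maximizer of $a_t$. For threshold measures, the box of that design may not shrink, so progress must be allowed to come from other designs. We select
$$(x_{t+1},w_{t+1})\in\operatorname*{argmax}_{(x,w)\in A_t\times\Omega}\sigma_t(x,w),\qquad A_t=\{x:a_t(x)\ge\bar a_t/2\}.\tag{3.1}$$
These maxima exist because $a_t$ is upper semicontinuous. Sampling the most uncertain remaining candidate is borrowed from $\epsilon$-PAL (Zuluaga et al., 2016).

### 3.4. Stopping Condition

For $t=0,1,\dots$, the algorithm returns $\hat\Pi_t$ if $\bar a_t\le\epsilon$, and otherwise evaluates the point (3.1). We denote its number of evaluations by $T_\epsilon$.

## 4. Theoretical Analysis

This section states the upper and lower bounds, and Appendix A proves them. We start from a known confidence bound.

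**Lemma 4.1** (Abbasi-Yadkori, 2013, Theorem 3.11). *Under the regularity assumption, with probability at least $1-\delta$,*
$$l_t^{(m)}\le f^{(m)}\le u_t^{(m)}\quad\text{on }\mathcal X\times\Omega,\quad\text{for all }t\ge0\text{ and }m\in[M].\tag{4.1}$$

We define the *front modulus* by
$$q_\theta(a)=\sup_{x\in\mathcal X}\ \min_{x'\in\mathcal X}\ \max_{m}\big\{F^{(m)}_{\theta-a}(x)-F^{(m)}_{\theta+a}(x')\big\}.$$
It lies in $[0,1]$ and is nondecreasing in $a$. Bounding the width of each box corresponds to forcing $x'=x$, whereas the front modulus allows a substitute.

**Theorem 4.1.** *Let $\zeta_{t+1}=2\beta_{t+1}^{1/2}\sigma_t(x_{t+1},w_{t+1})$. On the event (4.1),*
$$I(\hat\Pi_t)\le\bar a_t\le2q_\theta(\zeta_{t+1})\qquad\text{for all }t\ge0.$$
*Therefore, the returned set has discrepancy at most $\epsilon$, and $T_\epsilon<T$ whenever*
$$2q_\theta(\bar\zeta_T)\le\epsilon,\qquad\text{where}\quad\bar\zeta_T=\sqrt{\frac{8\beta_T\kappa_T}{T\log(1+\varsigma^{-2})}}.$$

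Next, we bound the front modulus. For a fixed $\theta$, let
$$E(a,\epsilon)=\{s\in\mathbb R:q_{\theta+s}(a)>\epsilon\},$$
and write $|\cdot|$ for Lebesgue measure.

**Theorem 4.2.** *Let $\theta\in\mathbb R^M$ and $a,\epsilon\in(0,1)$.*

*(i) For all continuous $f^{(m)}$ and every $P$, we have $|E(a,\epsilon)|\le2^{M+1}a\epsilon^{-M}$. Moreover, for almost every $s$, $q_{\theta+s}(a)=O(a^{1/M})$ as $a\to0$.*

*(ii) Let $P$ be $\alpha$-regular. Suppose that each $f^{(m)}$ extends to an entire function bounded by $R$ on $\{z\in\mathbb C^{d+p}:\max_i|z_i|\le2\}$. Then*
$$|E(a,\epsilon)|\le C\,a\,\epsilon^{-\chi}\log^c\frac{e}{a\epsilon},$$
*where $c$ depends only on $(d,p,M,\alpha)$, and $C$ depends also on $(R,L)$. Moreover, for almost every $s$, $q_{\theta+s}(a)=\tilde O(a^{1/\chi})$ as $a\to0$.*

Part (i) already gives termination at almost every threshold for every kernel with $\beta_T\kappa_T=o(T)$. Theorem 4.1 and part (i) use only the monotonicity, semicontinuity and range of the risk measure. They therefore also cover the distributionally robust measure $\inf_{P\in\mathcal A}P(f^{(m)}\ge\theta_m)$.

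For the Gaussian kernel, we obtain the following rates.

**Theorem 4.3.** *Let $k$ be the Gaussian kernel and let $P$ be $\alpha$-regular. In each case below, with probability at least $1-\delta$, the returned set has discrepancy at most $\epsilon$ and the stated bound holds.*

*(i) Under the regularity assumption, for almost every $\theta\in\mathbb R^M$, $T_\epsilon=\tilde O(\epsilon^{-2\chi})$ as $\epsilon\to0$. The hidden constant may depend on the instance.*

*(ii) Under the regularity assumption, fix any $\theta$ and $\epsilon,\eta\in(0,1)$. For the threshold $\theta+s$, with $s$ outside a set of measure at most $\eta$,*
$$T_\epsilon\le C\eta^{-2}\epsilon^{-2\chi}\log^c\frac{e}{\epsilon\eta\delta},$$
*where $C$ and $c$ depend only on $(d,p,M,\alpha,L,B,\ell,\varsigma)$.*

*(iii) Suppose instead that the $f^{(m)}$ are independent samples from $\mathcal{GP}(0,k)$. Use $\beta_t=C\log(et/\delta)$ with a sufficiently large $C=C(d,p,M,\ell,\varsigma)$. Then, for every $\theta$, $T_\epsilon=\tilde O(\epsilon^{-2\chi})$ as $\epsilon\to0$. The hidden constant may depend on the sample path.*

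These upper bounds include $M=1$, where $\chi=1$.

### 4.1. Lower Bound

An algorithm may be randomized and may know $P$ and $\theta$. We call it *$(\epsilon,\delta)$-correct* if, for every $f$ satisfying the regularity assumption, the probability that it stops with $I>\epsilon$ is at most $\delta$.

**Theorem 4.4.** *Let $k$ be the Gaussian kernel, $B>0$, $M\ge2$, $d,p\ge1$ and $\alpha\in[0,1]$, with $p=1$ if $0<\alpha<1$. There exist an $\alpha$-regular $P$, functions $f_0$ satisfying the regularity assumption, a nonempty open set $\Theta\subset\mathbb R^M$, and constants $C,\epsilon_0>0$ with the following property. For all $\theta\in\Theta$, $\epsilon<\epsilon_0$ and $T\ge1$, every $(\epsilon,\delta)$-correct algorithm satisfies*
$$\mathbb P_{f_0}(\text{the algorithm stops within }T\text{ evaluations})\le2\delta+C\sqrt T\,\epsilon^{\chi}.$$
*For $\alpha=0$, the same bound holds with a distribution $P=P_\epsilon$ that is uniform on at most $1/\epsilon$ points.*

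Hence, for $\delta<1/4$, the exponent $2\chi$ in Theorem 4.3 (i) and (ii) is optimal. Some thresholds must be excluded in those statements: at $\theta=0$ and $f=0$, any $(\epsilon,\delta)$-correct algorithm with $\epsilon<1$ runs forever with probability at least $1-2\delta$ (Appendix A.5).

## 5. Conclusion

In this study, we showed that the PF of probabilistic threshold measures can be certified at almost every threshold without a margin assumption. For the Gaussian kernel, the optimal number of evaluations is $\epsilon^{-2\min\{M,d+1,1/\alpha\}}$ up to logarithmic factors.

The results have two limitations. First, they concern the number of evaluations. We assume exact computation of the boxes and the selection rule, we have not optimized the logarithmic factors, and we report no experiments. Second, optimality is proved only in the RKHS of the Gaussian kernel. For Matérn kernels and for GP priors, we give only upper bounds.

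# Appendix

## A. Proofs

We first note that $q_\theta(a)$ is Borel measurable in $(f,\theta,a)$. Indeed,
$$q_\theta(a)=\sup_{y\in\mathbb Q^M}\{\phi_{\theta+a,\mathcal X}(y)-\phi_{\theta-a,\mathcal X}(y)\},$$
and both terms are lower semicontinuous because $\mathcal X$ is compact.

### A.1. Proof of Theorem 4.1

**Accuracy.** Every ${\bf LCB}_t(x)$ is dominated by ${\bf LCB}_t(x')$ for some $x'\in\hat\Pi_t$. To see this, maximize the sum of the coordinates over the compact set $\{x':{\bf LCB}_t(x')\ge{\bf LCB}_t(x)\}$. Hence, for each $x\in\mathcal X$, there is $x'\in\hat\Pi_t$ with
$$F_\theta(x)\le{\bf UCB}_t(x)\le{\bf LCB}_t(x')+\bar a_t\le F_\theta(x')+\bar a_t .$$
By (2.1), this gives $I^{(i)}\le\bar a_t$.

Now let $x''\in\hat\Pi_t$. In some coordinate $m$, ${\bf LCB}_t(x')$ is at most ${\bf LCB}_t(x'')$. Thus $F_\theta^{(m)}(x)\le F_\theta^{(m)}(x'')+\bar a_t$, which gives $I^{(ii)}\le\bar a_t$.

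**Termination.** Put $\zeta=\zeta_{t+1}$. By (3.1), the band has width at most $\zeta$ on $A_t\times\Omega$. Hence,
$$F_{\theta+\zeta}\le{\bf LCB}_t\le{\bf UCB}_t\le F_{\theta-\zeta}\qquad\text{on }A_t.$$
Let $x\in A_t$ maximize $a_t$. By the definition of $q_\theta$, some $x'$ satisfies
$${\bf UCB}_t(x)\le F_{\theta+\zeta}(x')+q_\theta(\zeta).$$

- If $x'\in A_t$, then $F_{\theta+\zeta}(x')\le{\bf LCB}_t(x')$, so $\bar a_t\le q_\theta(\zeta)$.
- If $x'\notin A_t$, we use $F_{\theta+\zeta}(x')\le F_\theta(x')\le{\bf UCB}_t(x')$. This gives $\bar a_t\le a_t(x')+q_\theta(\zeta)\le\bar a_t/2+q_\theta(\zeta)$.

In both cases, $\bar a_t\le2q_\theta(\zeta)$. Finally, if $T$ evaluations are made, then (2.2) gives $\min_{t\le T}\zeta_t\le\bar\zeta_T$, and hence $\epsilon<2q_\theta(\bar\zeta_T)$. ∎

### A.2. Proof of Theorem 4.2 (i)

Let $V(s)$ be the volume of $[-1,1]^M\cap{\rm Dom}(F_{\theta+s}(\mathcal X))$. This function is nonincreasing and takes values in $[0,2^M]$.

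Suppose that $0<r<q_{\theta+s}(a)$. Then some $y=F_{\theta+s-a}(x)$ satisfies $y-r\notin{\rm Dom}(F_{\theta+s+a}(\mathcal X))$. The whole cube $[y-r,y]\subset[-1,1]^M$ is therefore dominated at the shift $s-a$, while none of its points is dominated at the shift $s+a$. It follows that
$$q_{\theta+s}(a)^M\le V(s-a)-V(s+a).$$
The integral of the right-hand side over $s$ is at most $2^{M+1}a$, so Markov's inequality gives the first claim. The second claim holds wherever $V$ is differentiable, which is almost everywhere. ∎

### A.3. Proof of Theorem 4.2 (ii)

In view of part (i), it remains to prove the bound with exponent $d+1$ and, when $\alpha>0$, with exponent $1/\alpha$. Every $O(\cdot)$ in this subsection depends only on $(d,p,M,\alpha)$.

**Tools.** For $\Lambda\ge2$, a set has *complexity at most $\Lambda$* if it is a Boolean combination of sign conditions on at most $\Lambda$ real polynomials of degree at most $\Lambda$. Such a subset of $\mathbb R$ has at most $\Lambda^2+1$ connected components. We use three published facts.

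- **(F1)** Fix a first-order formula over $\mathbb R$ with finitely many set symbols. Substituting sets of complexity at most $\Lambda$ yields a set of complexity $\Lambda^{O(1)}$, whatever their coefficients (Basu et al., 2006, Theorem 14.16).
- **(F2)** Given $N$ polynomials of degree at most $\Lambda$ on $\mathbb R^{d+1}$, the sets on which their sign vector is constant have $O((N\Lambda)^{d+1})$ connected components in total (Pollack and Roy, 1993).
- **(F3)** For a semialgebraic family of VC dimension at most $V$ and any distribution, there is a set of $O(V\epsilon^{-1}\log(e/\epsilon))$ points that meets every member of probability greater than $\epsilon$ (Haussler and Welzl, 1987; Blumer et al., 1989).

**Reduction to polynomials.** For real $z\in[-1,1]^{d+p}$, apply Cauchy's estimate to $u\mapsto f^{(m)}(uz)$ on $|u|\le2$. It shows that the Taylor polynomial of degree $n$ has error at most $R2^{-n}$.

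Put $\Lambda=C_0\log(e/(a\epsilon))$, where $C_0\ge\max\{L,2d+2p+2\}$ is sufficiently large in terms of $R$. Then there are polynomials $g_m$ of degree at most $\Lambda$ with $|g_m-(f^{(m)}-\theta_m)|\le a$ on $\mathcal X\times\Omega$. Define
$$S_m(x,s)=\{w\in\Omega:g_m(x,w)\ge s\},\qquad D_m(x,x',s)=S_m(x,s)\setminus S_m(x',s+4a).$$
We call a level $s$ *critical* if
$$\exists x\in\mathcal X\ \ \forall x'\in\mathcal X\ \ \exists m:\quad P(D_m(x,x',s))>\epsilon.\tag{A.1}$$
We have $F^{(m)}_{\theta+s-a}(x)\le P(S_m(x,s-2a))$ and $F^{(m)}_{\theta+s+a}(x')\ge P(S_m(x',s+2a))$. Thus, $s\in E(a,\epsilon)$ implies that $s-2a$ is critical. It suffices to cover the critical levels by a set of small measure.

**The exponent $d+1$.** The polynomials of degree at most $\Lambda$ in $w$ form a vector space of dimension $O(\Lambda^p)$. Hence, differences of two of their superlevel sets form a family of VC dimension $O(\Lambda^p)$. By (F3), there is a set $W\subset\Omega$ of at most $\Lambda^{O(1)}/\epsilon$ points that meets every $D_m(x,x',s)$ of probability greater than $\epsilon$.

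Consider the following polynomials in $(x,s)\in\mathbb R^{d+1}$:
$$g_m(x,w)-s\quad(m\in[M],\ w\in W),\qquad 1\pm x_i\quad(i\in[d]).$$
By (F2), they divide $\mathbb R^{d+1}$ into at most $\Lambda^{O(1)}\epsilon^{-(d+1)}$ connected cells of constant sign. Each cell projects to an interval on the $s$-axis.

Let $s$ be critical with witness $x$. Suppose that the cell of $(x,s)$ contained a point $(x',s+4a)$. Then $x'\in\mathcal X$, and no $D_m(x,x',s)$ would meet $W$. This contradicts (A.1). Therefore, $s$ lies within $4a$ of the right endpoint of the projection of its cell, and
$$|E(a,\epsilon)|\le\Lambda^{O(1)}a\,\epsilon^{-(d+1)}.$$

**The exponent $1/\alpha$.** Condition (A.1) is not semialgebraic, so we first replace it by one that is. We call $S\subset\mathbb R^p$ *$v$-thick* if there are $t_1,\dots,t_p>0$ with $t_1\cdots t_p\ge v$ such that
$$\exists c_1\ \forall w_1\in[c_1,c_1+t_1]\ \cdots\ \exists c_p\ \forall w_p\in[c_p,c_p+t_p]:\quad w\in S.$$

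**Lemma A.1.** *Let $S\subset[-1,1]^p$ have complexity at most $N$, where $N\ge2$. If $S$ is $v$-thick, then $|S|\ge v$. Conversely, if $|S|\ge e^{-N}$, then $S$ is $N^{-O(1)}|S|$-thick.*

*Proof.* We use induction on $p$. For $p=1$, the first claim is clear. The second holds because $S$ has at most $N^2+1$ components.

For $p>1$, let $S_t$ be the set of $w'\in\mathbb R^{p-1}$ whose fiber in $S$ contains a closed interval of length $t$. By (F1), $S_t$ has complexity $N^{O(1)}$. Fubini's theorem gives $|S|\ge t|S_t|$, and the first claim follows by induction.

For the converse, let $r_j=2^{1-j}$ for $j\ge0$. If $j$ is the first index with $w'\in S_{r_j}$, every component of the fiber over $w'$ has length at most $2r_j$. If there is no such index, the fiber is finite. Hence,
$$|S|\le2(N^2+1)\sum_{j\ge0}r_j|S_{r_j}|.$$
Since $|S|\ge e^{-N}$, the terms after the first $O(N)$ contribute at most $|S|/2$ to the right-hand side. Thus, some $j$ satisfies $r_j|S_{r_j}|\ge N^{-O(1)}|S|$. Apply the induction hypothesis to $S_{r_j}$, with $N^{O(1)}$ in place of $N$, and take $t_p=r_j$. ∎

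Let $D=D_m(x,x',s)$ satisfy $P(D)>\epsilon$. If $\alpha=1$, then $P(D)\le L|D|$. If $0<\alpha<1$, then $p=1$ and $P(D)\le L(\Lambda^2+1)|D|^\alpha$. In both cases,
$$|D|\ge\Lambda^{-O(1)}\epsilon^{1/\alpha}\ge e^{-\Lambda^{O(1)}}.$$
By Lemma A.1, $D$ is $v$-thick for a common value $v=\Lambda^{-O(1)}\epsilon^{1/\alpha}\le1$. Therefore, all critical levels lie in the projection $E'$ onto the $s$-axis of
$$\mathcal B=\{(x,s)\in\mathcal X\times\mathbb R:\ \forall x'\in\mathcal X\ \exists m:\ D_m(x,x',s)\text{ is }v\text{-thick}\}.$$
By (F1), $\mathcal B$ and $E'$ have complexity $\Lambda^{O(1)}$.

Next, we select one point $(x(s),s)\in\mathcal B$ for each $s\in E'$. For a nonempty bounded semialgebraic set $U\subset\mathbb R$, put $u_0=\inf U$ and $u_1=\sup\{u\ge u_0:(u_0,u)\subset U\}$. Then $(u_0+u_1)/2\in U$. Apply this rule successively to the $d$ coordinates, each time to the set of values that can still be completed to a point of $\mathcal B$. The selection is expressed by a fixed formula, so the graph of $x(\cdot)$ has complexity $\Lambda^{O(1)}$. In particular, for each $m$ and $w$, the set
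$$U_{m,w}=\{s\in E':g_m(x(s),w)\ge s\}$$
has at most $\Lambda^{O(1)}$ components.

Suppose that $E'$ contains $s_j=s_0+4aj$ for $j=0,\dots,J$. Use the definition of $\mathcal B$ at $(x(s_j),s_j)$ with $x'=x(s_{j+1})$. By Lemma A.1,
$$Jv\le\sum_{j<J}\sum_m\big|S_m(x(s_j),s_j)\setminus S_m(x(s_{j+1}),s_{j+1})\big|
=\sum_m\int_\Omega\#\{j<J:s_j\in U_{m,w},\ s_{j+1}\notin U_{m,w}\}\,dw.$$
Distinct indices counted in the integrand belong to distinct components of $U_{m,w}$. Hence, $J\le\Lambda^{O(1)}/v$. Each of the $\Lambda^{O(1)}$ components of $E'$ thus has length at most $\Lambda^{O(1)}a/v$, and
$$|E(a,\epsilon)|\le|E'|\le\Lambda^{O(1)}a\,\epsilon^{-1/\alpha}.$$

**Almost every shift.** Let $b_j=2^{-j\chi}j^{-c-2}$. The bound just proved gives $\sum_j|E(b_j,2^{-j})|<\infty$. By the Borel–Cantelli lemma, almost every $s$ satisfies $q_{\theta+s}(b_j)\le2^{-j}$ for all large $j$. Monotonicity in $a$ completes the proof. ∎

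### A.4. Proof of Theorem 4.3

Let $\psi(z)=\exp(-\sum_iz_i^2/\ell^2)$, and let $\varphi_j(z)=(\sqrt2z/\ell)^j/\sqrt{j!}$ for multi-indices $j$. Then
$$k(z,z')=\psi(z)\psi(z')\sum_j\varphi_j(z)\varphi_j(z').$$
In both models, we can therefore write $f^{(m)}=\psi\sum_j\xi_j^{(m)}\varphi_j$. In the RKHS model, $\sum_j(\xi_j^{(m)})^2\le B^2$. In the GP model, the coefficients are independent standard normal variables. In both models, $\bar\zeta_T\le CT^{-1/2}\log^c(eT/\delta)$.

**Parts (i) and (ii).** By the Cauchy–Schwarz inequality, Theorem 4.2 (ii) applies with $R=R(B,\ell,d,p)$. Its almost-everywhere statement holds on every line parallel to $(1,\dots,1)$. By Fubini's theorem, it holds for almost every $\theta$, and Theorem 4.1 gives (i).

For (ii), take $a=\eta\epsilon^\chi/\{C'\log^{c'}(e/(\epsilon\eta))\}$ with sufficiently large constants. Then $|E(a,\epsilon/2)|\le\eta$. For shifts outside this set, Theorem 4.1 gives $T_\epsilon<T$ as soon as $\bar\zeta_T\le a$.

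**Part (iii).** We first verify (4.1). Given the data, $f^{(m)}-\mu_t^{(m)}$ is a centered GP whose increments have variance at most $2\|z-z'\|^2/\ell^2$. Moreover,
$$\sigma_t^2(z)\ge\frac{\varsigma^2}{\varsigma^2+t}.$$
Indeed, revealing $f^{(m)}-f^{(m)}(z)k(\cdot,z)$, which is independent of $f^{(m)}(z)$, leaves only $t$ noisy observations of $f^{(m)}(z)$ with coefficients at most one.

The process $(f^{(m)}-\mu_t^{(m)})/\sigma_t$ therefore has unit variance and canonical metric at most $C\sqrt{t+1}\,\|z-z'\|$. By Dudley's entropy bound, the expected supremum of its absolute value is $O(\sqrt{\log(t+2)})$. Gaussian concentration and a union bound over $(t,m)$ give (4.1) with probability at least $1-\delta$.

Next, let $h^{(m)}=(f^{(m)}-\theta_m)/\psi$. These functions are almost surely entire, because $\sum_j|\varphi_j|$ converges uniformly on bounded sets. The normal variable $G=M^{-1}\sum_m\xi_0^{(m)}$ is independent of $h-G$. Conditionally on $h-G$, apply Theorem 4.2 (ii) to $h-G$ with the shift $-G$. It follows that the front modulus $q^h_0$ of $h$ at threshold zero is almost surely $\tilde O(a^{1/\chi})$.

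With $\psi_0=\min_{\mathcal X\times\Omega}\psi>0$, we have
$$\{f^{(m)}\ge\theta_m-a\}\subset\{h^{(m)}\ge-a/\psi_0\},\qquad\{f^{(m)}\ge\theta_m+a\}\supset\{h^{(m)}\ge a/\psi_0\}.$$
Thus $q_\theta(a)\le q_0^h(a/\psi_0)$, and Theorem 4.1 completes the proof. ∎

### A.5. Proof of Theorem 4.4

Let $K=\min\{M,d+1\}\ge2$, $r=2^{-\chi}$ and $\tau=r^{1/K}$. Since $1\le\chi\le K$, we have $r\le1/2\le\tau<1$.

The instance divides a budget among $K$ objectives, each of which is the probability that its share covers a random demand. There are two mirror copies of this problem. We show that an algorithm must find out which copy has the slightly larger budget.

**The distribution.** Let $Z=(1-\tau)\sum_{j\ge0}e_jr^j$, where the $e_j\in\{0,1\}$ are independent fair bits. Then $0\le Z\le\bar z$, where $\bar z=(1-\tau)/(1-r)\le1$, and $\bar z-Z$ has the same law as $Z$.

Fixing the first $n$ bits confines $Z$ to one of $2^n$ *level-$n$ intervals* of length $\bar zr^n$. Their interiors are disjoint because $r\le1/2$. An interval of length at most $\bar zr^n$ meets at most three of them. Hence, the distribution function of $Z$ is Hölder continuous with exponent $1/\chi\ge\alpha$.

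Let $P$ be the rotation-invariant distribution under which $2\|w\|^2-1=Z$; for $p=1$, the sign of $w$ is uniform. Since $1/\sqrt2\le\|w\|\le1$, the map from $Z$ to $\|w\|$ is bi-Lipschitz. Thus $P$ is $\alpha$-regular in each of the three cases. We write $H_m$ for the distribution function of $\tau^{m-1}Z$.

**Lemma A.2.** *For every $u\in[0,1]$ and $n\ge1$, there are intervals $[c_m,c_m']\subset[0,1]$, $m\in[K]$, such that*
$$\sum_mc_m\le u\le\sum_mc_m',\qquad\sum_m(c_m'-c_m)=r^n,\qquad H_m(c'_m)-H_m(c_m)\ge2^{-n}.$$

*Proof.* Since $[0,1]=[0,\tau]\cup[1-\tau,1]$, we can write $u=(1-\tau)\sum_{i\ge0}e_i'\tau^i$ with $e_i'\in\{0,1\}$. Assign the digits $e'_{Kj+m-1}$, $j\ge0$, to the index $m$. Let $[c_m,c_m']$ be $\tau^{m-1}$ times the level-$n$ interval determined by the first $n$ of these digits. The first claim follows from $\tau^{Kj+m-1}=\tau^{m-1}r^j$, and the second from $\bar z\sum_m\tau^{m-1}=1$. The third holds because $Z$ has no atoms. ∎

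**The functions.** Define
$$y_m(x)=10x_m^2+\|x\|^2/d\quad(m<K),\qquad y_K(x)=-\sum_{m<K}y_m(x).$$
For $|\xi|\le1$ and constants $\lambda,\gamma>0$, let
$$f^{(m)}_\xi(x,w)=\begin{cases}
-\gamma\exp\big(-\lambda\{y_m(x)+\xi x_1+2\tau^{m-1}\|w\|^2\}\big),&m<K,\\[2pt]
\gamma\exp\big(-\lambda\{-y_K(x)-\xi x_1+2\tau^{K-1}\|w\|^2\}\big),&m=K,\\[2pt]
-\gamma x_1\exp\big(-\lambda\{\|x\|^2+\|w\|^2\}\big),&m>K.
\end{cases}$$

On $\mathbb R^{d+p}$, the squared RKHS norm of $f$ is a constant multiple of $\int|\hat f(\nu)|^2e^{\ell^2\|\nu\|^2/4}d\nu$. This quantity is invariant under translations. It is finite for a polynomial times $\exp(-\sum_i\lambda_iz_i^2)$ whenever $0<\lambda_i<2/\ell^2$ for all $i$. Restriction to $\mathcal X\times\Omega$ does not increase the norm.

We may therefore fix $\lambda$, and then $\gamma$, so small that every $f_\xi$ satisfies the regularity assumption. In addition, $|f^{(m)}_\xi-f^{(m)}_0|\le C|\xi|$ on $\mathcal X\times\Omega$.

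**The thresholds.** Parametrize the first $K$ thresholds by
$$\theta_m=-\gamma e^{-\lambda\{\vartheta_m+\tau^{m-1}(1+\bar z)\}}\quad(m<K),\qquad\theta_K=\gamma e^{-\lambda(\tau^{K-1}-\vartheta_K)}.$$
Let $\Theta$ be the nonempty open set on which
$$5<\vartheta_m<8\ \ (m<K),\qquad b:=-\sum_{m\le K}\vartheta_m\in\Big(\frac14,\frac34\Big),\qquad|\theta_m|<\frac\gamma2e^{-\lambda(d+p)}\ \ (m>K).$$
Fix $\theta\in\Theta$, and write $F_{[\xi]}$ for the objectives under $f_\xi$. Using $2\|w\|^2=1+Z$ and the symmetry of $Z$, we obtain
$$F^{(m)}_{[\xi]}(x)=H_m\big(y_m(x)+\xi x_1-\vartheta_m\big),\qquad m\le K.\tag{A.2}$$
The $K$ arguments in (A.2) sum to $b+K\xi x_1$. For $m>K$, the objective equals $0$ when $x_1\ge1/2$ and equals $1$ when $x_1\le-1/2$.

**No set is accurate for two nearby instances.** Let $n$ be the largest integer with $2^{-n}\ge3\epsilon$, and put
$$h=r^n<(6\epsilon)^\chi,\qquad\xi_+=4h,\qquad\xi_-=-4Kh.$$
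We choose $\epsilon_0$ so that $n\ge1$ and $4Kh\le1$. Lemma A.2 with $u=b+h$ gives intervals satisfying
$$b\le\sum_mc_m,\qquad\sum_mc'_m\le b+2h.\tag{A.3}$$

We first construct a design $x^\circ$ with $y_m(x^\circ)=\vartheta_m+c_m'$ for all $m<K$. These target values lie in $[5,9]$. Let $\varrho\in[0,0.9]$ be their sum divided by $10d+K-1$. Set $x^\circ_m=\sqrt{(\vartheta_m+c'_m-\varrho)/10}$ for $m<K$, and set the remaining coordinates to zero. Then $\|x^\circ\|^2/d=\varrho$, so the targets are attained. Moreover, $x^\circ\in\mathcal X$ and $x_1^\circ\ge1/2$.

At $x^\circ$ and $\xi=\xi_+$, the $m$-th argument in (A.2) is at least $c_m'$ for $m<K$. By (A.3), the $K$-th argument is at least $b-\sum_{m<K}c_m'+2h\ge c'_K$. Hence,
$$F^{(m)}_{[\xi_+]}(x^\circ)\ge H_m(c_m')\ge H_m(c_m)+3\epsilon,\qquad m\le K.$$

Suppose that $I(\Pi)\le\epsilon$ under $\xi_+$. By (2.1), some $x\in\Pi$ satisfies
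$$F^{(m)}_{[\xi_+]}(x)>H_m(c_m)+\epsilon,\qquad m\le K.\tag{A.4}$$
Let $v_m=y_m(x)+\xi_+x_1-\vartheta_m$. Then $v_m>c_m$ for all $m\le K$, while (A.3) gives $\sum_m(v_m-c_m)\le K\xi_+x_1$. Therefore,
$$x_1>0,\qquad v_m\le c_m+K\xi_+x_1\quad(m\le K).$$
Furthermore, $y_1(x)>\vartheta_1-\xi_+>4$, which implies $x_1\ge1/2$.

Now let $\bar x$ be $x$ with the sign of $x_1$ reversed, and take $\xi=\xi_-=-K\xi_+$. The $m$-th argument in (A.2) equals
$$v_m-(K+1)\xi_+x_1\le c_m\quad\text{at }x,\qquad v_m+(K-1)\xi_+x_1\ge v_m\quad\text{at }\bar x.$$
By (A.4), $F^{(m)}_{[\xi_-]}(\bar x)-F^{(m)}_{[\xi_-]}(x)>\epsilon$ for all $m\le K$. For $m>K$, this difference equals one. Thus $I^{(ii)}>\epsilon$ under $\xi_-$, and no set has discrepancy at most $\epsilon$ under both $\xi_+$ and $\xi_-$.

**Change of measure.** Let $\mathcal E_\pm$ be the event that the algorithm stops within $T$ evaluations and returns a set with $I>\epsilon$ under $\xi_\pm$. By the previous step, stopping within $T$ evaluations implies $\mathcal E_+\cup\mathcal E_-$. Correctness gives $\mathbb P_{f_{\xi_\pm}}(\mathcal E_\pm)\le\delta$.

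By the chain rule, the Kullback–Leibler divergence between the laws of the first $T$ evaluations under $f_0$ and $f_{\xi_\pm}$ is at most $TMC^2\xi_\pm^2/(2\varsigma^2)$. Pinsker's inequality then yields
$$\mathbb P_{f_0}(\mathcal E_+\cup\mathcal E_-)\le2\delta+C'\sqrt T\,h\le2\delta+C''\sqrt T\,\epsilon^\chi .$$

**Finite support.** For $\alpha=0$, replace $Z$ by the midpoint of its level-$n$ interval, and place $w$ on the positive first axis. The resulting distribution is uniform on $2^n\le1/(3\epsilon)$ points. The symmetry of $Z$ and the conclusion of Lemma A.2 for this $n$ are preserved. The argument used no other property of the distribution. ∎

**An exceptional threshold.** Finally, let $\theta=0$, and let all $M$ functions equal $\xi(\pm x_1-1/2)\psi$, with $\psi$ as in Appendix A.4. For small $\xi>0$, both instances satisfy the regularity assumption. Every objective is then the indicator of $\{\pm x_1\ge1/2\}$, so no nonempty set has discrepancy less than one for both signs. The same change of measure shows that, under $f=0$, the algorithm stops within $T$ evaluations with probability at most $2\delta+C\sqrt T\,\xi$. Letting $\xi\to0$ and then $T\to\infty$ proves the statement after Theorem 4.4.
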